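\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\len}{\operatorname{len}}

\begin{document}
\title{Nearly sharp complexity of the inexact gradient projection method\\ on quasiconvex problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The gradient projection method with feasible inexact projections is studied for objectives that are quasiconvex and have a Lipschitz gradient on the feasible set. The known bound $\mathcal O(1/\sqrt N)$ on the smallest residual after $N$ iterations is improved to $\mathcal O(1/(\sqrt N\ln N))$, with a constant independent of the dimension, for all the constant step sizes covered by the analysis of Aguiar, Ferreira and Prudente. A family of instances shows that the new bound is optimal up to a power of $\ln\ln N$, even with exact projections. If the dimension is fixed and the tolerance is purely relative, the rate is $o(1/N)$, for Armijo's step sizes and for the largest possible range of constant step sizes.
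\end{abstract}

\section{Introduction}

We consider the problem
\begin{equation}\label{eq:P}
\min\{f(x):~x\in C\},
\end{equation}
where $C\subset\R^n$ is closed and convex and $f:\R^n\to\R$ is continuously differentiable. Its optimal value is written $f^*$. Our standing hypothesis is the following.
\begin{itemize}
\item[(H)] Problem \eqref{eq:P} has a solution $x^*$, the function $f$ is quasiconvex on $C$, and $\nabla f$ is Lipschitz continuous on $C$ with constant $L>0$.
\end{itemize}
Neither quasiconvexity nor the Lipschitz condition is required outside $C$.

The gradient projection method originates in \cite{Goldstein,LevitinPolyak}. For quasiconvex objectives, convergence of the whole sequence of iterates was proved in \cite{KiwielMurty} without constraints and in \cite{BelloLucambio} with constraints. Since projections can be expensive, inexact versions have been developed, see for example \cite{BMR}. Aguiar, Ferreira and Prudente \cite{AFP} introduced a version with relative error tolerance, called GInexPM. They take a forcing parameter $\gamma<1/2$ and either a constant step size with $\alpha L<1-2\gamma$ or Armijo's rule. They prove that under (H) the iterates converge to a stationary point, and that the smallest residual among the first $N$ iterations is $\mathcal O(1/\sqrt N)$. They also bound $\min_k\ip{\nabla f(x^k)}{x^k-x}$ by $\mathcal O(1/N)$ for each fixed $x$. There the minimizing index depends on $x$, so this does not bound the residual.

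The rate $1/\sqrt N$ was later obtained for scaled and nonmonotone variants \cite{FLP} and for the projected gradient method on Hadamard manifolds \cite{FGGL}. It is the rate for general nonconvex problems, where its exponent is sharp \cite{CGT}, and its proof makes no use of quasiconvexity. The classical rates for quasiconvex problems concern function values along normalized gradient steps \cite{Nesterov84,Kiwiel,HLS}. We know of no published residual bound under (H) that improves on the order $1/\sqrt N$, even for exact projections. Our purpose is to determine how much can be gained.

\textit{Contributions:} Let $r_N$ be the smallest residual among the first $N$ iterations. Let $D$ be the measure of initial distance and initial gap defined in \eqref{eq:D}. For a purely relative tolerance $\gamma\in[0,1)$ we prove the following under (H).
\begin{enumerate}
\item If $\alpha L<1-\gamma$, then
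\[
r_N\le \frac{KD}{\sqrt N\,\ln N},
\]
where $K$ depends only on $\alpha L$ and $\gamma$ (Theorem~\ref{th:main}). This is our main result, and its range of step sizes contains that of \cite{AFP}. The rate persists under both sequences of additional errors proposed in \cite{AFP} (Corollary~\ref{cor:errors}).
\item For every $N\ge16$ there is a pseudoconvex instance on which the exact method has
\[
r_N\ge \frac{cD}{\sqrt N\,\ln N\,(\ln\ln N)^3}
\]
(Theorem~\ref{th:lower}). Thus the powers of $N$ and of $\ln N$ in item 1 are both optimal.
\item If the constant may depend on $n$, then $r_N\le K_nD/N$, and the iterates have finite length. This holds whenever $\alpha L<2(1-\gamma)$, a range that cannot be enlarged, and also for Armijo's rule (Theorems~\ref{th:length} and~\ref{th:armijo}).
\end{enumerate}
For Armijo's rule we prove item 1 only when the trial step sizes satisfy $\alpha_{\max}L<1-\gamma$.

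The quasi-Fej\'er inequality from which we start is of the kind used in \cite{KiwielMurty,AFP}. The idea of moving the comparison point inside a sublevel set appears in \cite{Nesterov84,HLS}, where it is moved within a ball. Such a ball need not lie in $C$, so we move it towards earlier iterates and add up the gains over all scales. Item 3 is related to the theory of self-contracted curves \cite{MP,DDDL}, and its induction on directions is in the spirit of \cite{ST}. The corresponding length bounds for gradient iterates in \cite{GBR,BD} assume convexity and exact steps.

\textit{Content of the paper:} Section~\ref{sec:prel} collects basic facts and the properties of the inexact projection. Section~\ref{sec:const} treats the constant step size, with the asymptotic analysis in Section~\ref{sec:asym} and the main complexity bound in Section~\ref{sec:comp}. Section~\ref{sec:armijo} treats Armijo's rule. The lower bound is proved in Section~\ref{sec:lower}, and Section~\ref{sec:concl} concludes.

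\section{Preliminaries}\label{sec:prel}

The function $f$ is \emph{quasiconvex on $C$} if, for $x,y\in C$, $f(y)\le f(x)$ implies $\ip{\nabla f(x)}{y-x}\le0$. It is \emph{pseudoconvex on $C$} if $f(y)<f(x)$ implies $\ip{\nabla f(x)}{y-x}<0$. A point $x\in C$ is \emph{stationary} if $\ip{\nabla f(x)}{y-x}\ge0$ for all $y\in C$.

\begin{lemma}\label{le:basic}
Let $x,y\in C$, $t\in[0,1]$ and $z=(1-t)x+ty$. Then:
\begin{itemize}
\item[(a)] $|f(y)-f(x)-\ip{\nabla f(x)}{y-x}|\le\frac L2\|y-x\|^2$;
\item[(b)] $f(z)\le(1-t)f(x)+tf(y)+\frac L2t(1-t)\|y-x\|^2$;
\item[(c)] $f(z)\le\max\{f(x),f(y)\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Item (a) follows by integrating $\nabla f$ along the segment. For (b), apply (a) to the pairs $(z,x)$ and $(z,y)$ and average. For (c), let $g(t)=f((1-t)x+ty)$. Quasiconvexity gives $g'=0$ on the open set where $g>\max\{g(0),g(1)\}$, so this set is empty.
\end{proof}

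\subsection{Inexact projection}

We use the following form of the inexact projection of \cite{AFP}.

\begin{definition}
Let $\gamma\in[0,1)$, $a\ge0$, $u\in C$ and $v\in\R^n$. The set of \emph{feasible inexact projections} of $v$ relative to $u$ is
\[
\mathcal P_C^{\gamma,a}(u,v):=\big\{w\in C:~\ip{v-w}{y-w}\le\gamma\|w-u\|^2+a\quad\forall\,y\in C\big\}.
\]
\end{definition}

\begin{remark}\label{re:proj}
This set contains the exact projection $P_C(v)$. Taking $y=P_C(v)$ shows that its elements satisfy $\|w-P_C(v)\|^2\le\gamma\|w-u\|^2+a$. Hence, for $v=u-\alpha\nabla f(u)$, the \emph{residual} $\|w-u\|$ and the error $a$ control the usual stationarity measure $\|P_C(v)-u\|$.

In \cite{AFP} the tolerance is at most $\gamma_1\|v-u\|^2+\gamma_2\|w-v\|^2+\gamma_3\|w-u\|^2$, with $\gamma_2,\gamma_3<1/2$. By \cite[Lemma 3(b)]{AFP}, such a point $w$ belongs to $\mathcal P_C^{\gamma_3,a}(u,v)$ with $a=(\gamma_1+\gamma_2)\|v-u\|^2/(1-2\gamma_2)$. The algorithms below therefore include those of \cite{AFP}, with our $a_k$ a constant multiple of theirs.
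\end{remark}

\begin{lemma}\label{le:step}
Let $x\in C$, $\alpha>0$, $w\in\mathcal P_C^{\gamma,a}(x,x-\alpha\nabla f(x))$ and $t\in(0,1]$. Put $d=w-x$, $x^+=x+td$ and $p=a-\alpha\ip{\nabla f(x)}{d}$. Then:
\begin{itemize}
\item[(a)] $(1-\gamma)\|d\|^2\le p$;
\item[(b)] $2\alpha t\ip{\nabla f(x)}{x-y}\le\|x-y\|^2-\|x^+-y\|^2+2tp/(1-\gamma)$ for all $y\in C$;
\item[(c)] if $a=0$ and $\alpha L\le q(1-\gamma)$ with $q<1$, then
$\ip{\nabla f(x^+)}{x^+-x}\le-\frac{1-q}{2}\,[f(x)-f(x^+)]$.
\end{itemize}
\end{lemma}

\begin{proof}
The condition on $w$ can be written as
\[
\alpha\ip{\nabla f(x)}{x-y}\le\ip{d}{y-x}+p-(1-\gamma)\|d\|^2,\qquad\forall\,y\in C.
\]
Taking $y=x$ gives (a). For (b), multiply by $2t$ and use $2t\ip{d}{y-x}=\|x-y\|^2-\|x^+-y\|^2+t^2\|d\|^2$. The resulting coefficient of $\|d\|^2$ is $t^2-2t(1-\gamma)\le2t\gamma$, and (a) finishes the estimate.

For (c), put $\pi=-\ip{\nabla f(x)}{x^+-x}=tp/\alpha$. By (a), $L\|x^+-x\|^2\le q\pi$. Hence $\ip{\nabla f(x^+)}{x^+-x}\le-(1-q)\pi$, while $f(x)-f(x^+)\le2\pi$ by Lemma~\ref{le:basic}(a).
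\end{proof}

\section{GInexPM with a constant step size}\label{sec:const}

The method is the following.

\begin{algo}[GInexPM with a constant step size]\label{alg:const}\leavevmode
\begin{description}
\item[Step 0:] Choose $\gamma\in[0,1)$, $0<\alpha<2(1-\gamma)/L$, a summable sequence $a_k\ge0$ and $x^0\in C$. Put $k=0$.
\item[Step 1:] Find $x^{k+1}\in\mathcal P_C^{\gamma,a_k}(x^k,x^k-\alpha\nabla f(x^k))$.
\item[Step 2:] Increase $k$ by one and return to Step 1.
\end{description}
\end{algo}

We write $r_N:=\min_{0\le k<N}\|x^{k+1}-x^k\|$ and define
\[
\xi:=\frac{4\alpha}{2(1-\gamma)-\alpha L},\qquad F:=\xi(f-f^*),\qquad F_k:=F(x^k),\qquad \Delta_k:=F_k-F_{k+1}+\frac\xi\alpha a_k,
\]
\begin{equation}\label{eq:D}
\ell_k(y):=2\alpha\ip{\nabla f(x^k)}{x^k-y},\qquad D^2:=\|x^0-x^*\|^2+F_0+\frac\xi\alpha\sum_{k\ge0}a_k .
\end{equation}
By quasiconvexity, $\ell_k(y)\ge0$ whenever $y\in C$ and $F(y)\le F_k$.

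\begin{lemma}\label{le:three}
For all $k\ge0$ the following hold:
\begin{itemize}
\item[(a)] $2\|x^{k+1}-x^k\|^2\le\Delta_k$;
\item[(b)] $\ell_k(y)\le\|x^k-y\|^2-\|x^{k+1}-y\|^2+\Delta_k$ for all $y\in C$, and $\|x^k-x^*\|^2+F_k\le D^2$;
\item[(c)] if $a_k=0$ and $q:=\alpha L/(1-\gamma)<1$, then $\ell_{k+1}(x^k)\le-\nu\Delta_k$, where $\nu:=(1-q)\alpha/\xi\in(0,1)$.
\end{itemize}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{le:step} with $x=x^k$ and $t=1$. Lemmas~\ref{le:basic}(a) and \ref{le:step}(a) give
\[
\alpha[f(x^k)-f(x^{k+1})]+a_k\ge p-\frac{\alpha L}2\|d\|^2\ge\Big(1-\frac{\alpha L}{2(1-\gamma)}\Big)p,
\]
that is, $\Delta_k\ge2p/(1-\gamma)$. The three items now follow from those of Lemma~\ref{le:step}. The second part of (b) is obtained by summing the first part with $y=x^*$.
\end{proof}

\emph{Until Corollary~\ref{cor:errors} we take $a_k\equiv0$.} Then $\Delta_k=0$ implies that $x^{k+1}=x^k$ is stationary, and by Lemma~\ref{le:step}(a) all later iterates equal $x^k$. We discard such repetitions. Thus $F_k$ is strictly decreasing on the finite or infinite range of indices considered.

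\subsection{Asymptotic convergence analysis}\label{sec:asym}

In this section we show that the iterates have finite length. We equip the indices with the metric
\[
\rho(i,j):=\big(\|x^i-x^j\|^2+|F_i-F_j|\big)^{1/2},
\]
and we set $\Gamma:=(1+\xi/\alpha+\xi L/2)^{1/2}$. The next lemma is also used in Section~\ref{sec:comp}.

\begin{lemma}\label{le:rho}
Let $i\le j\le l$ with $i<l$. Then:
\begin{itemize}
\item[(a)] $0\le\ell_i(x^l)\le\rho(i,l)^2-\rho(i+1,l)^2$; consequently $\rho(j,l)\le\rho(i,l)$ and $\rho(i,j)\le2\rho(i,l)$;
\item[(b)] $\rho(i,l)\le\Gamma\max\{\rho(i,i+1),\|x^i-x^l\|\}$;
\item[(c)] $\rho(0,l)\le2D$.
\end{itemize}
\end{lemma}

\begin{proof}
The first assertion is Lemma~\ref{le:three}(b) with $y=x^l$. The rest of (a) follows by iteration and the triangle inequality. Lemmas~\ref{le:basic}(a) and \ref{le:three}(b) give
\[
F_i-F_l\le\frac{\xi}{2\alpha}\big(\|x^i-x^l\|^2+\Delta_i\big)+\frac{\xi L}2\|x^i-x^l\|^2,
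\]
and $\Delta_i\le\rho(i,i+1)^2$, which proves (b). Finally, $\rho(0,l)^2\le(\|x^0-x^*\|+D)^2+F_0\le4D^2$.
\end{proof}

\begin{theorem}\label{th:length}
Let $a_k\equiv0$. There is $K_n$, depending only on $n$, $\alpha L$ and $\gamma$, such that
\[
\sum_k\|x^{k+1}-x^k\|\le\sum_k\sqrt{\Delta_k}\le K_nD.
\]
In particular, $r_N\le K_nD/N$ and $r_N=o(1/N)$. The iterates converge to a stationary point, which solves \eqref{eq:P} if $f$ is pseudoconvex on $C$.
\end{theorem}

\begin{proof}
Put $\eta=1/(2n^2\Gamma)$, $\theta=\eta/(2\Gamma)$ and $\len(a,b)=\sum_{a\le k<b}\rho(k,k+1)$. An \emph{$m$-frame} for an interval of indices $[a,b]$ is a list of unit vectors $v_1,\dots,v_m$ whose mutual inner products are at most $1/(2n)$ in absolute value and which satisfy
\begin{equation}\label{eq:frame}
\ip{v_l}{x^j-x^i}\ge-\eta\,\rho(i,j),\qquad a\le i\le j\le b,\quad 1\le l\le m.
\end{equation}
No $(n+1)$-frame exists, because its Gram matrix would be strictly diagonally dominant. We show by downward induction on $m$ that $\len(a,b)\le B_m\rho(a,b)$ whenever $[a,b]$ has an $m$-frame, where $B_m$ depends only on $n$ and $\Gamma$. The case $m=n+1$ is vacuous, with $B_{n+1}=0$.

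Fix an $m$-frame for $[a,b]$, with $m\le n$, and put $v=v_1+\dots+v_m$. Call a pair $i<j$ in $[a,b]$ \emph{advancing} if $\ip{v}{x^j-x^i}\ge\eta\rho(i,j)$. If the pair is not advancing, then \eqref{eq:frame} gives
\begin{equation}\label{eq:nonadv}
|\ip{v_l}{x^j-x^i}|\le n\eta\,\rho(i,j),\qquad 1\le l\le m.
\end{equation}

We first treat a subinterval $[p,q]\subset[a,b]$ in which no pair $(i,q)$ is advancing. Put $i_0=p$. While $i_r<q$, let $R_r=\rho(i_r,q)$ and let $i_{r+1}$ be the least $j>i_r$ with $\rho(i_r,j)\ge\theta R_r$.

Suppose that $i_{r+1}>i_r+1$. Then $\Gamma\rho(i_r,i_r+1)<R_r$, so $\|x^q-x^{i_r}\|\ge R_r/\Gamma$ by Lemma~\ref{le:rho}(b). Let $v_{m+1}$ be the unit vector along $x^q-x^{i_r}$. By \eqref{eq:nonadv}, $|\ip{v_l}{v_{m+1}}|\le1/(2n)$ for $l\le m$. For $i_r\le i\le j<i_{r+1}$, expanding $\rho(j,q)^2\le\rho(i,q)^2$ gives $2\ip{x^q-x^i}{x^j-x^i}\ge-\rho(i,j)^2$. Both $\rho(i,j)$ and $\|x^i-x^{i_r}\|$ are less than $\theta R_r$, so
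\[
\ip{x^q-x^{i_r}}{x^j-x^i}\ge-2\theta R_r\,\rho(i,j).
\]
Hence $v_1,\dots,v_{m+1}$ is a frame for $[i_r,i_{r+1}-1]$. By the induction hypothesis and Lemma~\ref{le:rho}(a),
\[
\len(i_r,i_{r+1})\le B_{m+1}\theta R_r+\rho(i_{r+1}-1,i_{r+1})\le(B_{m+1}+1)\rho(i_r,i_{r+1}).
\]
This bound is also true when $i_{r+1}=i_r+1$.

Now fix $R>0$ and consider the $r$ with $R/2<R_r\le R$. For any two of them, $r<r'$, we have $\rho(i_{r+1},i_{r'+1})\ge\rho(i_{r'},i_{r'+1})>\theta R/2$. The points $(x^{i_{r+1}}-x^q,F_{i_{r+1}}-F_q)$ lie in $[-R,R]^n\times[0,R^2]$. Cover this box by cells with $n$ sides $\theta R/(4\sqrt n)$ and last side $(\theta R/4)^2$. Each cell contains at most one of the points, so there are at most $P:=(9\sqrt n/\theta)^{n+2}$ such $r$. Each has $\rho(i_r,i_{r+1})\le2R$. Summing over $R=2^{-l}\rho(p,q)$, $l\ge0$, we obtain
\begin{equation}\label{eq:whit}
\len(p,q)\le B'\rho(p,q),\qquad B':=4P(B_{m+1}+1).
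\end{equation}

We return to $[a,b]$. Put $q_0=b$, and let $q_{l+1}$ be the largest $i\in[a,q_l)$ for which $(i,q_l)$ is advancing, as long as there is one. Let $q_s$ be the last index obtained. By \eqref{eq:whit} and Lemma~\ref{le:rho}(a),
\[
\len(q_{l+1},q_l)\le(2+B')\rho(q_{l+1},q_l),\qquad \len(a,q_s)\le2B'\rho(a,b).
\]
Moreover, $\eta\sum_{l<s}\rho(q_{l+1},q_l)\le\ip{v}{x^b-x^{q_s}}\le n\rho(a,b)$. This completes the induction, with $B_m=(2+B')n/\eta+2B'$.

Every interval has a $0$-frame, so Lemma~\ref{le:rho}(c) gives the asserted inequality with $K_n=2B_0$. The bounds on $r_N$ and the convergence of $(x^k)$ follow. Passing to the limit in the inequality that defines $x^{k+1}$ shows that the limit is stationary.
\end{proof}

\begin{remark}\label{re:sharp}
The range of step sizes cannot be enlarged. If $\alpha L\ge2(1-\gamma)$, $C=[-1,1]$ and $f(x)=Lx^2/2$, then $x^k=(-1)^k$ satisfies Step 1 with $a_k=0$.

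Next take $C=[0,N]$, $f(x)=-x/\alpha$ and $x^0=0$. The exact method makes $N$ unit steps, with $\alpha[f(x^0)-f^*]=N$ and $D=\mathcal O(N)$. Thus the order $D/N$ is optimal. The same example shows that no bound in terms of $f(x^0)-f^*$ alone can improve on $1/\sqrt N$.
\end{remark}

\subsection{Iteration-complexity bound}\label{sec:comp}

We now look for a bound that does not involve $n$. \emph{Assume that $\alpha L<1-\gamma$}, and let $\nu$ be as in Lemma~\ref{le:three}(c). Put
\[
s:=\nu/24,\qquad \beta:=\min\{1,(\xi L)^{-1/2}\}.
\]
The usual analysis drops the nonnegative term $\ell_k(y)$ from Lemma~\ref{le:three}(b). We keep track of its least value on later sublevel sets:
\[
u_k(b):=\inf\{\ell_k(y):~y\in C,~F(y)\le F_b\},\qquad k\le b.
\]
This number is nonnegative, nondecreasing in $b$, and at most $\ell_k(x^b)$. For $a\le b$ define
\[
\Psi(a,b):=\sum_{k=a+1}^bu_k(b)+4s\beta\sqrt{F_a-F_b}\;\rho(a,b).
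\]
Since $\ell_b(x^b)=0$, Lemma~\ref{le:rho}(a) gives
\begin{equation}\label{eq:psi}
0\le\Psi(a,b)\le2\rho(a,b)^2.
\end{equation}
The key point is that $\Psi$ decreases by a definite amount when an interval is split.

\begin{lemma}\label{le:split}
Let $a<b$ and $T=F_a-F_b$. Let $c\in[a,b)$ be the index with $F_a-F_c\le sT<F_a-F_{c+1}$. Then
\[
\sqrt{\Psi(a,c)+\Psi(c+1,b)}\le\sqrt{\Psi(a,b)}-\frac{s^2\beta}{3}\sqrt T .
\]
\end{lemma}

\begin{proof}
Write $\rho=\rho(a,b)$, $\rho_1=\rho(a,c)$ and $\rho_2=\rho(c+1,b)$. Write also $T_1=F_a-F_c\le sT$ and $T_2=F_{c+1}-F_b\le(1-s)T$. Put $\eta=\beta\sqrt T/\rho\in(0,1]$.

Let $y\in C$ satisfy $F(y)\le F_b$, let $i\in[a,c]$, and consider the feasible points
\[
z_1=(1-\eta)y+\eta x^i,\qquad z_2=(1-\eta)y+\eta x^b,\qquad z=(1-2s)z_1+2sz_2 .
\]
Lemma~\ref{le:basic}(c) gives $F(z_1)\le F_a$ and $F(z_2)\le F_b$. Lemma~\ref{le:rho}(a) gives $\|z_1-z_2\|\le\eta\rho=\beta\sqrt T$. By Lemma~\ref{le:basic}(b),
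\[
F(z)\le F_a-2sT+s\xi L\beta^2T\le F_a-sT\le F_c .
\]
Thus $u_k(c)\le\ell_k(z)$ for $a<k\le c$. Since $\ell_k$ is affine and $u_k(b)\ge0$, taking the infimum over $y$ yields
\begin{equation}\label{eq:gain1}
u_k(b)-u_k(c)\ge-\eta\big[(1-2s)\ell_k(x^i)+2s\,\ell_k(x^b)\big].
\end{equation}

The index $i$ may depend on $k$, so we set
\[
S:=-\sum_{k=a+1}^c\ \min_{a\le i\le c}\ell_k(x^i).
\]
The choice $i=k-1$ and Lemma~\ref{le:three}(c) give $S\ge\nu T_1$. Now choose $i=a$ for $k<c$, and $i=c$ for $k=c$. Since $\ell_a(x^a)=\ell_c(x^c)=0$, Lemma~\ref{le:three}(b) gives
\[
S\ge-\sum_{k=a}^{c-1}\ell_k(x^a)\ge\|x^c-x^a\|^2-T_1 .
\]
Therefore $\rho_1^2\le S+2T_1\le3S/\nu$, and so $(1-2s)S\ge4s\rho_1^2$. By Lemma~\ref{le:rho}(a) we also have $\sum_{k=a+1}^c\ell_k(x^b)\le\rho^2-\rho_2^2$. Put $Y=2\rho_1^2+\rho_2^2$. Summing \eqref{eq:gain1}, we get
\[
G:=\sum_{k=a+1}^c[u_k(b)-u_k(c)]\ge\max\{0,\,2s\eta(Y-\rho^2)\}.
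\]
The Cauchy--Schwarz inequality and $\sqrt Y\le\rho+(Y-\rho^2)/(2\rho)$ now give
\[
\sqrt{T_1}\,\rho_1+\sqrt{T_2}\,\rho_2\le\sqrt{T_1/2+T_2}\,\sqrt Y
\le\Big(1-\frac s4\Big)\sqrt T\sqrt Y\le\Big(1-\frac s4\Big)\sqrt T\rho+\frac{G}{4s\beta}.
\]
The sums in $\Psi(a,c)$ and $\Psi(c+1,b)$ add up to the sum in $\Psi(a,b)$ minus $G+u_{c+1}(b)$. Hence
\[
\Psi(a,c)+\Psi(c+1,b)\le\Psi(a,b)-s^2\beta\sqrt T\rho .
\]
The claim follows from the concavity of the square root, because $2\sqrt{\Psi(a,b)}\le3\rho$ by \eqref{eq:psi}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $a_k\equiv0$ and $\alpha L<1-\gamma$. Put $K:=2+12/(s^2\beta)$, which depends only on $\alpha L$ and $\gamma$. Then
\begin{equation}\label{eq:orlicz}
\sum_k\Delta_k\Big(2+\ln\frac{D^2}{\Delta_k}\Big)^2\le K^2D^2 .
\end{equation}
Consequently, for every $N\ge1$,
\[
\min_{0\le k<N}\|x^{k+1}-x^k\|\le\frac{KD}{\sqrt N\,(2+\ln N)} .
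\]
\end{theorem}

\begin{proof}
For $a\le b$ put
\[
\mathcal E(a,b):=\sum_{a\le k<b}\Delta_k\ln^2\frac{F_a-F_b}{\Delta_k}.
\]
We show by induction on $b-a$ that $\mathcal E(a,b)\le B^2\Psi(a,b)$, where $B=4/(s^2\beta)$. This is clear for $a=b$.

Let $a<b$, and take $c$ and $T$ from Lemma~\ref{le:split}. Divide the indices into the groups $[a,c)$, $\{c\}$ and $[c+1,b)$. If the $\Delta_k$ in a group add up to $T'$, write $\ln(T/\Delta_k)=\ln(T'/\Delta_k)+\ln(T/T')$ on that group. We have $T'\ln^2(T/T')\le4e^{-2}T$ and $12e^{-2}<16/9$. Minkowski's inequality, the induction hypothesis and Lemma~\ref{le:split} therefore give
\begin{align*}
\sqrt{\mathcal E(a,b)}&\le\sqrt{\mathcal E(a,c)+\mathcal E(c+1,b)}+\tfrac43\sqrt T\\
&\le B\sqrt{\Psi(a,c)+\Psi(c+1,b)}+\tfrac43\sqrt T\le B\sqrt{\Psi(a,b)}.
\end{align*}

By \eqref{eq:psi} and Lemma~\ref{le:rho}(c), $\sqrt{\mathcal E(0,b)}\le3BD$. Let $T=F_0-F_b\le D^2$. The function $t\mapsto\sqrt t\,(2+\ln(D^2/t))$ is increasing on $(0,D^2]$, so its value at $T$ is at most $2D$. Minkowski's inequality now bounds the square root of each partial sum in \eqref{eq:orlicz} by $3BD+2D=KD$.

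Finally, let $u=\min_{k<N}\Delta_k$, which we may assume positive. Then $u\le D^2/N$. The same monotonicity and \eqref{eq:orlicz} give $Nu(2+\ln N)^2\le K^2D^2$, and Lemma~\ref{le:three}(a) completes the proof.
\end{proof}

We next restore the errors $a_k$ and the full range of step sizes of Algorithm~\ref{alg:const}.

\begin{corollary}\label{cor:errors}
Let $N\ge2$ and $\bar a_N:=\max\{a_k:\lfloor N/2\rfloor\le k<N\}$. Then $r_N\le K_n'(D/N+\sqrt{\bar a_N})$. If $\alpha L<1-\gamma$, then also
\[
r_N\le K'\Big(\frac{D}{\sqrt N\ln N}+\sqrt{\bar a_N}\Big).
\]
Here $K'$ depends only on $\alpha L$ and $\gamma$, and $K'_n$ depends in addition on $n$.
\end{corollary}

\begin{proof}
Fix $\gamma'\in(\gamma,1)$ for which the relevant strict inequality on $\alpha L$ still holds, and put $m=\lfloor N/2\rfloor$. If $(\gamma'-\gamma)\|x^{k+1}-x^k\|^2<a_k$ for some $k\in[m,N)$, we are done. Otherwise $x^m,\dots,x^N$ are iterates of Algorithm~\ref{alg:const} with parameter $\gamma'$ and zero errors, and we may continue them by exact projections. By Lemma~\ref{le:three}(b), the quantity \eqref{eq:D} for this run is at most $(\xi'/\xi)D^2$, where $\xi'$ corresponds to $\gamma'$. Now apply Theorems~\ref{th:length} and~\ref{th:main} to its first $N-m\ge N/2$ steps.
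\end{proof}

\begin{remark}
The two sequences proposed in \cite[Remark 2]{AFP} satisfy $a_k=\mathcal O(1/k^2)$ and $a_k=\mathcal O(1/(k\ln^2k))$. The second is the one used in the experiments there. Both give $r_N=\mathcal O(1/(\sqrt N\ln N))$.

The term $\sqrt{\bar a_N}$ cannot be dropped. If $f$ is constant, $C=[0,1]$, $a_k=1$ for $k<N$ and $a_k=0$ afterwards, then the iterates may jump $N$ times between the endpoints, while $D=\mathcal O(\sqrt N)$.
\end{remark}

\section{GInexPM with Armijo's step size}\label{sec:armijo}

We turn to the line search version of \cite{AFP}, now allowing any $\gamma<1$.

\begin{algo}[GInexPM with Armijo's search]\label{alg:armijo}\leavevmode
\begin{description}
\item[Step 0:] Choose $\gamma\in[0,1)$, $\sigma,\tau\in(0,1)$, $0<\alpha_{\min}\le\alpha_{\max}$ and $x^0\in C$. Put $k=0$.
\item[Step 1:] Choose $\alpha_k\in[\alpha_{\min},\alpha_{\max}]$ and find $w^k\in\mathcal P_C^{\gamma,0}(x^k,x^k-\alpha_k\nabla f(x^k))$. Put $x^{k+1}=x^k+\tau_k(w^k-x^k)$, where $\tau_k$ is the largest $t\in\{1,\tau,\tau^2,\dots\}$ such that
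\[
f(x^k+t(w^k-x^k))\le f(x^k)+\sigma t\ip{\nabla f(x^k)}{w^k-x^k}.
\]
\item[Step 2:] Increase $k$ by one and return to Step 1.
\end{description}
\end{algo}

In this section we put
\[
\xi:=\frac{2\alpha_{\max}}{\sigma(1-\gamma)},\qquad \ell_k(y):=2\alpha_k\tau_k\ip{\nabla f(x^k)}{x^k-y},
\]
and we define $F$, $\Delta_k$ and $D$ as before, with $a_k\equiv0$.

\begin{theorem}\label{th:armijo}
The iterates of Algorithm~\ref{alg:armijo} converge to a stationary point, and $\sum_k\|w^k-x^k\|\le K_nD$. If $\alpha_{\max}L<1-\gamma$, then also
\[
\min_{0\le k<N}\|w^k-x^k\|\le\frac{KD}{\sqrt N\,(2+\ln N)},\qquad N\ge1.
\]
Here $K$ depends only on $L$ and the numerical parameters in Step 0, and $K_n$ depends in addition on $n$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{le:basic}(a) and \ref{le:step}(a), Armijo's test holds for every $t\in(0,1]$ with $t\alpha_{\max}L\le2(1-\sigma)(1-\gamma)$. Hence
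\[
\tau_k\ge\tau_{\min}:=\min\{1,\,2\tau(1-\sigma)(1-\gamma)/(\alpha_{\max}L)\}.
\]
In the notation of Lemma~\ref{le:step} with $t=\tau_k$, the test gives $\Delta_k\ge2\tau_kp/(1-\gamma)$. It follows that $2\tau_{\min}\|w^k-x^k\|^2\le\Delta_k$ and that Lemma~\ref{le:three}(b) holds. If $q:=\alpha_{\max}L/(1-\gamma)<1$, then Lemma~\ref{le:step}(c) gives Lemma~\ref{le:three}(c) with $\nu=(1-q)\alpha_{\min}\tau_{\min}/\xi$. Lemma~\ref{le:rho} holds with $\alpha$ replaced by $\alpha_{\min}\tau_{\min}$ in $\Gamma$.

The estimates on $\Delta_k$ in Theorems~\ref{th:length} and~\ref{th:main} use no other property of the algorithm, so they remain valid. Since $w^k-x^k\to0$ and $\alpha_k\ge\alpha_{\min}$, the inequality defining $w^k$ shows that the limit is stationary.
\end{proof}

\section{Lower complexity bound}\label{sec:lower}

In this section we show that Theorem~\ref{th:main} is optimal up to a power of $\ln\ln N$.

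\begin{theorem}\label{th:lower}
Let $\alpha,L>0$. There is $c>0$, depending only on $\alpha L$, with the following property. For every $N\ge16$ there are $n\le N$, a polytope $C\subset\R^n$, a point $x^0\in C$ and a smooth function $f$, pseudoconvex on $C$ and satisfying \textup{(H)}, such that the iterates $x^{k+1}=P_C(x^k-\alpha\nabla f(x^k))$ satisfy
\[
\|x^{k+1}-x^k\|\ge c\,\frac{\big((\operatorname{diam}C)^2+\alpha[f(x^0)-f^*]\big)^{1/2}}{\sqrt N\,\ln N\,(\ln\ln N)^3}>0,\qquad 0\le k<N.
\]
\end{theorem}

The theorem also applies to Algorithm~\ref{alg:armijo} with $\alpha_k=\alpha$. Indeed, we may decrease $L$ until $\alpha L\le2(1-\sigma)$, and then $\tau_k=1$ for exact projections.

As in the classical chain constructions \cite{Nesterov04}, the iterates will form a front that advances slowly. The objective will be a negative multiple of the zero $t$ of a function $\Phi(t,x)$ that is convex in $x$ and nondecreasing in $t$. This makes quasiconvexity automatic, and the work lies in bounding the Hessian. Throughout the section, $K$ denotes positive absolute constants, which may change from line to line.

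\subsection{Construction of the instance}

Fix $\delta\in(0,1]$, to be chosen at the end, and put
\[
T=N\delta,\quad J=\lceil\log_2N\rceil,\quad Q=4000J,\quad \Lambda=\lceil3\log_2Q\rceil,\quad M=32\Lambda,\quad m_j=M^j.
\]
Note that $Q\ge16000$ and $16\le M\le Q$. Define
\[
h(r)=\frac{\Lambda+1}{2}(1-|r|)_+^\Lambda,\qquad \phi_0(r)=\frac12-\frac{\arctan r}\pi,\qquad \psi_0(r)=\frac{\phi_0(r-\delta)-\phi_0(r)}\delta,
\]
and the convolutions $\phi=h*\phi_0$ and $\psi=h*\psi_0$. The functions $h$, $\psi_0$ and $\psi$ are probability densities, and $\psi_0,\psi\le1$. Since $\phi_0(4)<0.08$, we have $\phi\ge0.9$ on $(-\infty,-5]$ and $\int_5^\infty\psi_0<0.08$.

Let $y^k=\phi(\cdot-k\delta)$ for $0\le k\le N$. Let $X$ be the affine hull of these functions, with the metric of $L^2(\R)$, and identify $X$ isometrically with $\R^n$, $n\le N$. Let $C$ be their convex hull. Each $x\in C$ is a smooth function that decreases from $1$ to $0$, and $y^0\le x\le y^N$. Hence
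\begin{equation}\label{eq:diam}
(\operatorname{diam}C)^2\le\int(y^N-y^0)=T .
\end{equation}
Put $\theta=\int\psi y^0$. Then $0\le\theta\le\frac1{2\delta}\int[(y^1)^2-(y^0)^2]=\frac12$.

Fix a smooth convex function $\omega$ with $\omega(u)=\max\{u,0\}$ for $|u|\ge1$, and write $a\sqcup b:=b+\omega(a-b)$. This operation is convex and nondecreasing, and its two partial derivatives add up to $1$. It lies between $\max\{a,b\}$ and $\max\{a,b\}+1$, and it equals $\max\{a,b\}$ when $|a-b|\ge1$. For $t\in\R$ and $x\in X$ define $H_0=0$ and
\begin{align*}
A_0(t,x)&=100\Big(\theta-\int\psi_0(r-t)x(r)\,dr\Big),\\
A_j(t,x)&=Q\Big(0.7-\frac1{m_j}\int_{t-5m_j}^{t-4m_j}x(r)\,dr\Big)+5j, &&1\le j\le J,\\
H_j(t,x)&=\frac1{800\,m_{j+1}}\int_{t-10m_{j+1}}^{t+10m_{j+1}}\omega\big(A_j(r,x)+4\big)\,dr, &&1\le j\le J.
\end{align*}
Starting from $V_{J+1}\equiv-Q$, set for $j=J,\dots,0$
\[
Y_j=(A_j\sqcup2V_{j+1})+H_j,\qquad V_j(t,x)=\int h(r)\,Y_j(t+m_jr,x)\,dr,
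\]
and put $\Phi=V_0$.

All these functions are smooth, convex in $x$, and nonincreasing in $x$ for the pointwise order. For $x\in C$ they are nondecreasing in $t$. A prime will denote the derivative in $t$, and $\nabla$ the gradient in $x$. Given $t$, we write $I_j=[t-2m_j,t+2m_j]$. Note that $I_{j-1}+[-m_j,m_j]\subset I_j$.

\begin{lemma}\label{le:traj}
Let $0\le k\le N$. In a neighborhood of $(k\delta,y^k)$,
\[
\Phi(t,x)=100\Big(\theta-\int\psi(r-t)x(r)\,dr\Big).
\]
In particular, $\Phi(k\delta,y^k)=0$.
\end{lemma}

\begin{proof}
Take $t=k\delta$ and $x=y^k$. For $j\ge1$ we have $x\ge0.9$ to the left of $t-2m_j$, so $A_j\le-Q/10$ on $I_j$. Also $H_j\le Q/40$. Thus, if $V_{j+1}\le-Q/20$ on $I_j$, then $Y_j\le-Q/10+1+Q/40\le-Q/20$ on $I_j$, and so $V_j\le-Q/20$ on $I_{j-1}$. By downward induction, $2V_1+1<-100\le A_0$ on $I_0$. Hence $Y_0=A_0$ near $I_0\times\{y^k\}$, which gives the formula.
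\end{proof}

\subsection{Derivative estimates}

\begin{lemma}\label{le:upper}
On $\R\times C$, for $0\le j\le J$,
\[
\|\nabla V_j\|\le\frac{2Q}{m_j^{1/2}},\qquad \|\nabla^2V_j\|\le\frac{KQ^2}{m_j},\qquad \|\nabla V_j'\|\le\frac{MQ}{m_j^{3/2}},\qquad |V_j''|\le\frac{2\Lambda}{m_j}V_j'+\frac1{Qm_j^2}.
\]
\end{lemma}

\begin{proof}
The gradients of $A_j$ and $H_j$ have norm at most $Qm_j^{-1/2}$, and their derivatives in $t$ lie in $[0,Q/m_j]$. First derivatives of $A_j\sqcup2V_{j+1}$ are convex combinations of those of $A_j$ and $2V_{j+1}$. Since $M\ge16$, downward induction gives $\|\nabla Y_j\|\le2Qm_j^{-1/2}$ and $0\le Y_j'\le2Q/m_j$, and the same bounds for $V_j$.

As $A_j$ is affine in $x$ and $\omega''$ is bounded, $\|\nabla^2Y_j\|\le KQ^2/m_j+2\|\nabla^2V_{j+1}\|$. Summing a geometric series gives the second estimate.

For the last two, integrate by parts:
\[
\nabla V_j'=-\frac1{m_j}\int h'(r)\nabla Y_j(t+m_jr,x)\,dr,\qquad V_j''=-\frac1{m_j}\int h'(r)Y_j'(t+m_jr,x)\,dr .
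\]
Here $\int|h'|=\Lambda+1\le M/2$. Moreover, $|h'|\le2\Lambda h$ on $[-\frac12,\frac12]$, and the integral of $|h'|$ outside this interval is $(\Lambda+1)2^{-\Lambda}\le1/(2Q^2)$.
\end{proof}

The next lemma finds, at each zero of $\Phi$, a scale at which $\Phi$ is both regular and increasing at a definite rate. Let $\zeta_0,\zeta_1,\dots$ be independent random variables with density $h$. Put $Z_{-1}=0$ and $Z_j=\sum_{i\le j}m_i\zeta_i$, so that $t+Z_j\in I_j$.

\begin{lemma}\label{le:speed}
Let $x\in C$, $t\in[0,T]$ and $\Phi(t,x)=0$. There is $j\in\{0,\dots,J\}$ such that
\begin{equation}\label{eq:rep}
\Phi(\tilde t,\tilde x)=2^j\,\E\,V_j(\tilde t+Z_{j-1},\tilde x)=2^j\,\E\,Y_j(\tilde t+Z_j,\tilde x)
\end{equation}
for $(\tilde t,\tilde x)$ near $(t,x)$, and $\Phi'(t,x)\ge2^j/(Km_{j+2})$.
\end{lemma}

\begin{proof}
We omit $x$ from the notation. Call the index $i$ \emph{idle} if, for all $s\in I_i$,
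\begin{equation}\label{eq:idle}
A_i(s)<2V_{i+1}(s)-1\qquad\text{and, when $i\ge1$,}\qquad A_i(s+10m_{i+1})<-5 .
\end{equation}
For such $i$ we have $Y_i=2V_{i+1}$ near $I_i\times\{x\}$. Not all of $0,\dots,J$ are idle, since otherwise $\Phi(t)=-2^{J+1}Q$. Let $j$ be the first index that is not idle. Then \eqref{eq:rep} holds. Below, the argument inside each expectation is $t+Z_j$. We know that $\E Y_j=0$, and we must show that $\E Y_j'\ge1/(Km_{j+2})$.

We begin with three facts. Put $B_i(r)=Q(0.7-x(r))+5i$. This function is nondecreasing, and $B_i(s-5m_i)\le A_i(s)\le B_i(s-4m_i)$ for $1\le i\le J$. We have $V_i(s)\ge Y_i(s-m_i)$ and $Y_i\ge\max\{A_i,2V_{i+1}\}$. Starting from $V_0(t)=0$, this gives $Y_i(t-m_0-\dots-m_i)\le0$ for all $i\le J$. Hence
\begin{equation}\label{eq:past}
V_{i+1}(t-2m_i)\le0\quad(0\le i\le J),\qquad B_i(t-7m_i)\le0\quad(1\le i\le J+1).
\end{equation}
For $i=J+1$ the last inequality holds because $t-7m_{J+1}\le-5$ and $x\ge y^0$.

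Let $1\le i\le J$ and $s\in I_i$. By \eqref{eq:past}, $A_i(s-10m_{i+1})\le B_{i+1}(t-7m_{i+1})-5\le-5$. So the integrand of $H_i(s)$ vanishes at its lower limit, and
\begin{equation}\label{eq:H}
H_i'(s)=\frac{\omega(A_i(s+10m_{i+1})+4)}{800\,m_{i+1}}\ge\frac{H_i(s)}{20\,m_{i+1}} .
\end{equation}
Since $A_i(s+10m_{i+1})\ge B_i(t+10m_i)$, it follows that
\begin{equation}\label{eq:open}
B_i(t+10m_i)\ge-3\quad\Longrightarrow\quad Y_i'\ge\frac1{800\,m_{i+1}}\text{ on }I_i\quad\text{and}\quad V_i'\ge\frac1{800\,m_{i+1}}\text{ on }I_{i-1}.
\end{equation}
We now distinguish three cases.

\emph{Case 1: $A_j(s)\ge-3$ for some $s\in I_j$.} If $j\ge1$, then $B_j(t)\ge-3$ and \eqref{eq:open} applies. If $j=0$, then
\[
0.92\,x(s+5)\le\int\psi_0(r-s)x(r)\,dr\le0.53,
\]
so $x(t+7)\le0.6$. Thus \eqref{eq:open} applies with $i=1$, and $V_1'\ge1/(800m_2)$ on $I_0$. Also $x(t-7M)\ge0.7$ by \eqref{eq:past}. Hence the positive measure $-dx$ gives mass at least $0.1$ to $[t-7M,t+7]$. Since $\psi_0(r)\ge1/(K(1+r^2))$,
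\[
A_0'(\tilde s)=-100\int\psi_0(r-\tilde s)\,dx(r)\ge\frac1{Km_2},\qquad \tilde s\in I_0 .
\]
As $Y_0'$ is a convex combination of $A_0'$ and $2V_1'$, the claim follows.

\emph{Case 2: $\E H_j\ge1$.} Then $j\ge1$, and \eqref{eq:H} gives $\E Y_j'\ge1/(20m_{j+1})$.

\emph{Case 3: $A_j<-3$ on $I_j$ and $\E H_j<1$.} Put $v=2V_{j+1}$. On $I_j$, the function $A_j\sqcup v$ equals $v$ near the points where $v\ge-2$, and it is at most $-2$ elsewhere. Its expectation exceeds $-1$, so
\begin{equation}\label{eq:Ev}
\E(v+2)_+\ge1 .
\end{equation}
In particular, $j<J$ and $\max_{I_j}v\ge-1$.

Let $p=\max_{I_j}v'$. We claim that $p\ge1/(400m_{j+2})$. If the first condition in \eqref{eq:idle} fails for $j$, then $\min_{I_j}v<-2$, and so $p\ge1/(4m_j)$. If the second fails, then $B_j(t+10m_{j+1})\ge-5$. Thus $B_{j+1}(t+10m_{j+1})\ge0$, and \eqref{eq:open} with $i=j+1$ proves the claim.

By Lemma~\ref{le:upper}, the oscillation of $v'$ on $I_j$ is at most
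\[
4m_j\Big(\frac{2\Lambda p}{m_{j+1}}+\frac2{Qm_{j+1}^2}\Big)=\frac p4+\frac8{Qm_{j+2}}\le\frac p2 .
\]
Hence $v'\ge p/2$ on $I_j$. By \eqref{eq:past}, $v\le4m_jp$ there. So \eqref{eq:Ev} shows that $v\ge-2$ with probability at least $1/(2+4m_jp)$. On this event $Y_j'\ge v'$, and therefore
\[
\E Y_j'\ge\frac{p}{4+8m_jp}\ge\frac1{Km_{j+2}} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $x\in C$. Lemma~\ref{le:traj} and monotonicity in $x$ give
\[
\Phi(0,x)\le\Phi(0,y^0)=0=\Phi(T,y^N)\le\Phi(T,x).
\]
So $\Phi(\cdot,x)$ has a zero $\vartheta(x)\in[0,T]$. It is the only zero, by Lemma~\ref{le:speed} and monotonicity in $t$. In particular, $\vartheta(y^k)=k\delta$. The implicit function theorem and a partition of unity extend $\vartheta$ to a smooth function on $X$. Since $C$ is the closure of its interior in $X$, implicit differentiation is valid on $C$:
\[
\nabla\vartheta=-\frac{\nabla\Phi}{\Phi'},\qquad
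\|\nabla^2\vartheta\|\le\frac{\|\nabla^2\Phi\|+2\|\nabla\Phi'\|\,\|\nabla\vartheta\|+|\Phi''|\,\|\nabla\vartheta\|^2}{\Phi'} .
\]

Take $j$ from Lemma~\ref{le:speed}. By \eqref{eq:rep}, the function $2^{-j}\Phi$ satisfies the four estimates of Lemma~\ref{le:upper} at $(\vartheta(x),x)$. Also $2^{-j}\Phi'\ge1/(KM^2m_j)$ there. Hence $\|\nabla\vartheta\|\le KQM^2m_j^{1/2}$ and, as $M\le Q$, $|\Phi''|/\Phi'\le KM/m_j$. The powers of $m_j$ cancel, and we obtain
\[
\|\nabla^2\vartheta\|\le L_0:=KQ^2M^5\qquad\text{on }C.
\]
The number $L_0$ does not depend on $\delta$, and $L_0\le K(\ln N)^2(\ln\ln N)^5$. We now choose
\[
\delta=\min\{1,\alpha L/L_0\},\qquad \kappa=-\int\psi\,d\phi\in(0,1],\qquad f=-\frac{\delta\kappa}{\alpha}\,\vartheta,\qquad x^0=y^0 .
\]
Then $\nabla f$ is $L$-Lipschitz on $C$, the point $y^N$ solves \eqref{eq:P}, and $\alpha[f(x^0)-f^*]\le T$.

Let $x,y\in C$ with $f(y)\le f(x)$, and put $t=\vartheta(x)$. By convexity of $\Phi(t,\cdot)$,
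\[
\ip{\nabla\Phi(t,x)}{y-x}\le\Phi(t,y)\le0,
\]
and the last inequality is strict if $f(y)<f(x)$. Since $\nabla f(x)$ is a positive multiple of $\nabla\Phi(t,x)$, the function $f$ is quasiconvex and pseudoconvex on $C$.

For $k<N$, Lemma~\ref{le:traj} gives $\Phi'=100\kappa$ and $\nabla\Phi=-100(y^{k+1}-y^k)/\delta$ at $(k\delta,y^k)$. Thus $y^k-\alpha\nabla f(y^k)=y^{k+1}\in C$, and so $x^k=y^k$ for $k\le N$. The density $\psi$ has mass at least $1/2$ on $[-3,3]$, so $\|x^{k+1}-x^k\|=\delta\|\psi\|_{L^2}\ge\delta/5$. By \eqref{eq:diam},
\[
\frac{\|x^{k+1}-x^k\|^2}{(\operatorname{diam}C)^2+\alpha[f(x^0)-f^*]}\ge\frac{\delta^2}{50T}=\frac{\delta}{50N},
\]
and the choice of $\delta$ completes the proof.
\end{proof}

\section{Conclusions}\label{sec:concl}

The hypotheses under which GInexPM was known to converge also improve its complexity. For $\alpha L<1-\gamma$, its worst-case residual over all dimensions is of order $D/(\sqrt N\ln N)$, up to a factor of at most $(\ln\ln N)^3$. In each fixed dimension it is of order $D/N$. A relative error in the projections affects only the constants in these bounds.

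Two questions remain open. The first is whether the factor involving $\ln\ln N$ can be removed. The second is whether the logarithmic gain persists for $1-\gamma\le\alpha L<2(1-\gamma)$, and for Armijo's rule with long trial steps, where the inequality of Lemma~\ref{le:three}(c) can fail.

\begin{thebibliography}{99}\small

\bibitem{AFP} A.~A. Aguiar, O.~P. Ferreira and L.~F. Prudente. Inexact gradient projection method with relative error tolerance. arXiv:2101.11146, 2021.

\bibitem{BelloLucambio} J.~Y. Bello Cruz and L.~R. Lucambio P\'erez. Convergence of a projected gradient method variant for quasiconvex objectives. \emph{Nonlinear Anal.} 73, 2010.

\bibitem{BMR} E.~G. Birgin, J.~M. Mart\'inez and M. Raydan. Inexact spectral projected gradient methods on convex sets. \emph{IMA J. Numer. Anal.} 23, 2003.

\bibitem{BD} A. B\"ohm and A. Daniilidis. Ubiquitous algorithms in convex optimization generate self-contracted sequences. arXiv:2003.04201, 2020.

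\bibitem{CGT} C. Cartis, N.~I.~M. Gould and Ph.~L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. \emph{SIAM J. Optim.} 20, 2010.

\bibitem{DDDL} A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant. Rectifiability of self-contracted curves in the Euclidean space and applications. \emph{J. Geom. Anal.} 25, 2015.

\bibitem{FGGL} O.~P. Ferreira, M.~L.~N. Gon\c{c}alves, A.~M. Gonz\'alez and M.~S. Louzeiro. Projected gradient method on Hadamard manifolds. arXiv:2609.00540, 2026.

\bibitem{FLP} O.~P. Ferreira, M.~V. Lemes and L.~F. Prudente. On the inexact scaled gradient projection method. arXiv:2106.04786, 2021.

\bibitem{Goldstein} A.~A. Goldstein. Convex programming in Hilbert space. \emph{Bull. Amer. Math. Soc.} 70, 1964.

\bibitem{GBR} C. Gupta, S. Balakrishnan and A. Ramdas. Path length bounds for gradient descent and flow. arXiv:1908.01089, 2019.

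\bibitem{HLS} E. Hazan, K.~Y. Levy and S. Shalev-Shwartz. Beyond convexity: stochastic quasi-convex optimization. \emph{Advances in Neural Information Processing Systems}, 2015.

\bibitem{Kiwiel} K.~C. Kiwiel. Convergence and efficiency of subgradient methods for quasiconvex minimization. \emph{Math. Program.} 90, 2001.

\bibitem{KiwielMurty} K.~C. Kiwiel and K. Murty. Convergence of the steepest descent method for minimizing quasiconvex functions. \emph{J. Optim. Theory Appl.} 89, 1996.

\bibitem{LevitinPolyak} E.~S. Levitin and B.~T. Polyak. Constrained minimization methods. \emph{USSR Comput. Math. Math. Phys.} 6, 1966.

\bibitem{MP} P. Manselli and C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. \emph{Geom. Dedicata} 38, 1991.

\bibitem{Nesterov84} Yu. Nesterov. Minimization methods for nonsmooth convex and quasiconvex functions. \emph{Matekon} 29, 1984.

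\bibitem{Nesterov04} Yu. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{ST} E. Stepanov and Y. Teplitskaya. Self-contracted curves have finite length. \emph{J. London Math. Soc.} 96, 2017.

\end{thebibliography}
\end{document}
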